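# Separating Imperfect from Perfect Matchings in Planar Bipartite Graphs: Monotone Formulas and Affine Reductions

Claude

*Autonomous unpublished manuscript*

**Keywords:** assignment problem; imperfect matching; unbalanced bipartite graph; planar graph; monotone formula; affine reduction

## Abstract

A min-cost matching that covers the smaller part of a bipartite graph can be found by doubling the graph and computing a min-cost perfect matching. Doubling, however, can destroy planarity. Ramshaw and Tarjan, who solved the imperfect problem directly by weight scaling, judged it to be somewhat harder than the perfect one.

We show that on planar bipartite graphs it is much harder, in two restricted models. We construct planar bipartite graphs of bounded degree, with $s$ vertices in the smaller part and $O(s)$ in all, for which every monotone formula that tests a subgraph for a matching of size $s$ has $2^{\Omega(\sqrt s)}$ leaves. The resulting bound $\Omega(\sqrt s)$ on monotone depth is tight, whereas depth $O(\log^2 n)$ suffices for perfect matchings in planar bipartite graphs. We deduce that any affine, value-preserving reduction from the min-cost problem on our graphs to min-cost perfect matching in a planar bipartite graph, valid for all nonnegative integer costs, needs $2^{\Omega(s^{1/4})}$ vertices. Neither bound rests on an unproved hypothesis.

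## 1 Introduction

Let $G=(X,Y;E)$ be a bipartite graph with $m$ edges. In the vocabulary of Ramshaw and Tarjan [14], the members of $X$ are *women*, those of $Y$ are *men*, and an unmatched woman is a *maiden*. We write $r$ and $n$ for the sizes of the smaller and the larger part. The graph is *balanced* if $r=n$. Two problems concern us.¹

**Perfect Assignments (PerA)** Given edge costs on a balanced graph, find the least cost of a matching that covers every vertex.

**Imperfect Assignments (ImpA)** Given edge costs on any bipartite graph, and a size $s$, find the least cost of a matching with $s$ edges.

We assume throughout that a matching of the required size exists.

Ramshaw and Tarjan solve **ImpA** in time $O(m\sqrt s\log(sC))$ for integer costs of magnitude at most $C$. Their algorithm attaches a source to all women and a sink to all men. These two nodes enforce extra optimality conditions at the unmatched vertices, and those conditions are why they regard **ImpA** as the harder problem.

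For polynomially bounded costs, the time has since fallen to $m^{1+o(1)}$ [4], which leaves little room for a lower bound on time. We ask instead how far the competing approach, reduction to **PerA**, can be improved. Can ordinary vertices always do the work of the source and sink, without spoiling the structure of the graph?

### 1.1 Known reductions to PerA

Suppose that $s=r=|X|$. Take a second copy of $G$ with the sexes exchanged, and join each man to his copy. Give all of the new edges cost zero. The least cost of a perfect matching in this doubled graph is the answer to **ImpA** on $G$.

More generally, an *affine reduction* for the pair $(G,s)$ consists of a balanced bipartite graph $H$ and affine functions $c\mapsto c'\in\mathbb R^{E(H)}$ and $c\mapsto\kappa(c)\in\mathbb R$. We require, for every vector $c$ of nonnegative integer costs, that

$$\mathbf{ImpA}(G,s,c)=\mathbf{PerA}(H,c')+\kappa(c).$$

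The graph $H$ need not resemble $G$ or be easy to construct, and each of its costs may depend on all of $c$.

Doubling is affine, but it does not preserve planarity. That matters because planar duality applies directly to perfect matchings [13, 17], while matchings that leave vertices exposed have needed separate methods [2, 5]. Sankowski [16] found planarity-preserving reductions to weighted perfect matching, but his target graphs need not be bipartite.

### 1.2 Staying in the plane

For infinitely many $s$, we construct a planar bipartite graph with $r=s$, with $n<2s$, and with degrees at most 6. Every affine reduction for it whose target $H$ is planar has $2^{\Omega(s^{1/4})}$ vertices (Theorem 11). If $H$ has polynomial size, then making $H$ planar requires deleting $\Omega(\sqrt s/\log s)$ vertices. The flow network of Ramshaw and Tarjan, by contrast, becomes planar when its source and sink are deleted.

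This follows from our main result, Theorem 10. A *monotone* formula or circuit uses only AND and OR gates with two inputs. Testing which subgraphs of our graph have a matching of size $s$ requires monotone formulas of size $2^{\Omega(\sqrt s)}$, and hence monotone circuits of depth $\Omega(\sqrt s)$. Both bounds are tight (Appendix B). For perfect matchings in planar bipartite graphs, depth $O(\log^2 n)$ is enough.

The closest earlier result is that of Raz and Wigderson [15], who proved linear monotone depth for matching when planarity is not required. We borrow their trick of planting one witness that cannot be told from a second. We also borrow the information argument of Bar-Yossef, Jayram, Kumar, and Sivakumar [1].

The new ingredient is a crossover of constant size. No planar gadget can replace a crossing while preserving the existence of perfect matchings [8]. Ours has a smaller job: it carries only the inputs that arise in the lower-bound argument. It does so by leaving some vertices unmatched, and this is where imbalance helps.

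Appendix A covers further related work and lists some open problems.

## 2 From formulas to games

Fix $G$ and $s\ge1$. Call a set $Z\subseteq E$ *good* if it contains a matching of size $s$, and *bad* otherwise. Goodness is a monotone Boolean function, with one variable per edge. In the *game* for $(G,s)$, Alice holds a good set and Bob holds a bad one. They exchange bits until they agree on a *witness*, an edge that is in her set but not in his.

**Prop 1** (Karchmer and Wigderson [10]). *The least depth of a monotone circuit for goodness equals the number of bits that the game requires in the worst case. A monotone formula with $L$ leaves partitions the input pairs into at most $L$ rectangles, each tagged with an edge that is a witness for all of its pairs.*

Here a *rectangle* is the product of a family of good sets with a family of bad sets.

When $s=|X|$, bad sets come from colorings. A *Hall coloring* paints the vertices red and blue so that red women outnumber red men. Bob's set then consists of all edges except those from a red woman to a blue man. This set is bad, because the red women have too few neighbors in it. If Alice holds a matching that covers every woman, the witnesses are her edges from red women to blue men.

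## 3 Perfect matchings and affine reductions

In the plane, the game for perfect matchings can be won by binary search along a dual cycle. This is the duality of Miller and Naor [13] and of Thurston [17], restated as a protocol.

**Prop 2.** *Let $H$ be a balanced bipartite graph on $N$ vertices that becomes planar when $d$ vertices are deleted. The game for perfect matchings in $H$ needs only $O((d+\log N)\log N)$ bits.*

*Proof.* See Appendix C. □

An affine reduction may have coefficients of both signs. Suitable prices on the vertices of $H$ nevertheless turn it into a monotone reduction.

**Prop 3.** *Suppose that $(G,s)$ has an affine reduction with target $H$. Then the game for $(G,s)$ needs at most $\lceil\log_2 m\rceil$ more bits than the game for perfect matchings in $H$.*

*Proof.* See Appendix C. □

So we seek an unbalanced planar graph whose game is hard.

## 4 From drawings to planar graphs

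Let $\Gamma$ be a bipartite multigraph, drawn in the plane with exactly two edges through each crossing. We turn it into a planar bipartite graph $\Gamma^*$ in two steps.

First, join each woman by a short uncrossed edge to a new man, her *spare*.

Second, direct each edge from its woman to its man. Wherever two edges $e_1$ and $e_2$ cross, cut both and insert the *junction* of Figure 1. It has three women $\alpha_0,\alpha_1,\alpha_2$ and three men $\beta_0,\beta_1,\beta_2$. The edge $e_i$ enters at $\beta_i$ and leaves from $\alpha_i$. Each edge of $\Gamma$ is thereby cut into *segments*, each of which runs from a woman to a man.

```
e1 enters -->  β1 --- α0 --- β0 --- α2  --> e2 leaves
                      |      |
e2 enters ----------> β2 --- α1 ----------> e1 leaves
```

Figure 1: A junction

Suppose that both the vertices and the crossings of $\Gamma$ have been colored. An edge is *monochrome* if its two ends and all of its crossings have the same color.

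**Prop 4.** *A matching $M$ in $\Gamma$ determines a matching in $\Gamma^*$ that covers every woman. A coloring of the vertices and crossings of $\Gamma$, with more red women than red men, determines a Hall coloring of $\Gamma^*$. If every edge of $M$ is monochrome, then the witnesses are exactly the edges that join the red maidens of $M$ to their spares.*

*Proof.* Take all segments of the edges in $M$, and match each maiden to her spare. Complete the matching inside each junction as follows.

| Edges in $M$ | Edges added |
|---|---|
| neither | $\alpha_0\beta_1,\ \alpha_1\beta_2,\ \alpha_2\beta_0$ |
| $e_1$ only | $\alpha_0\beta_2,\ \alpha_2\beta_0$ |
| $e_2$ only | $\alpha_0\beta_1,\ \alpha_1\beta_0$ |
| both | $\alpha_0\beta_0$ |

Color the spares blue, and give all six vertices of each junction the color of its crossing. The excess of red women over red men does not change. If the edges of $M$ are monochrome, then every matched edge that does not lead to a spare has ends of equal color. □

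## 5 The hard graph $G_k$

### 5.1 The crossbar $K$

Fix $k\ge1$. Lay out an array of *cells*, with rows $0,\dots,k$ from north to south and columns $1,\dots,k$ from west to east. Each cell is a diamond with four vertices of its own. The west and north corners are women, and the east and south corners are men. The graph $K$ has three kinds of edges.

- Each cell has two *diagonals*, west to east and north to south. They cross each other.
- Each cell has a *turn*, from its west woman to its south man.
- A *base edge* joins each east man to the west woman of the next cell in his row, and each south man to the north woman of the next cell in his column. Each east man of the last column, and each north woman of the first row, gets a base edge to a new vertex of degree 1.

The base edges form a matching. It misses only the west women $\sigma_0,\dots,\sigma_k$ of the first column and the south men $\tau_1,\dots,\tau_k$ of the last row. So $K$ has one more woman than it has men.

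The *route* from $\sigma_i$ to $\tau_j$ runs east along row $i$, takes the turn in cell $(i,j)$, and runs south along column $j$. Its edges alternate between non-base and base, beginning and ending with non-base edges. Two routes that differ in both row and column share no vertex.

### 5.2 The crossovers

We obtain a drawing $\Gamma$ from $K$ by replacing each diagonal $e=(u,v)$, where $u$ is the woman, with a *gadget*. The gadget has a new woman $x_e$, a new man $y_e$, and five edges:

- two *outer* edges, $(u,y_e)$ and $(x_e,v)$;
- a *middle* edge, $(x_e,y_e)$;
- two *bypasses* from $u$ to $v$, called *near* and *far*.

To draw the west-to-east gadget, put the corners of the cell at $(\pm4,0)$ and $(0,\pm4)$. Place $u,y_e,x_e,v$ on the horizontal axis at $-4,-2,2,4$, and draw the outer and middle edges along that axis. Each bypass consists of two straight pieces. The near one bends at $(0,1)$ and the far one at $(0,3)$. The north-to-south gadget is the same picture, rotated a quarter turn clockwise.

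Each gadget thus consists of three curves between its ends. Each of these crosses each curve of the other gadget once, so a cell has nine crossings. We use just two facts about them.

**G1** Edges of the same gadget do not cross.

**G2** A near bypass crosses no outer edge, and a far bypass crosses no middle edge.

Our hard graph is $G_k:=\Gamma^*$. It is simple, planar, and bipartite, with degrees at most 6. It has

$$s:=(31k+1)(k+1)$$

women, and it has more than $s$ but fewer than $2s$ men.

### 5.3 Alice's matching

Choose any set of vertex-disjoint routes, and give each a *label* $(a,b)\in\{0,1,2,3\}^2$. Every vertex and edge of $K$ on a chosen route inherits that route's label. Everything else in $K$ gets the label $(0,3)$. Alice's input will depend only on the $a$'s of the vertices and edges, and Bob's only on the $b$'s.

Alice puts into $M$ every base edge with $a=0$ and every turn with $a\ge1$. From the gadget of a diagonal, she takes the following.

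| $a$ | Edges taken |
|---|---|
| 0 | none |
| 1 | both outer edges |
| 2 | the middle edge and one bypass |
| 3 | one bypass |

She takes the near bypass if the *other* diagonal of the cell has $a\le1$, and the far bypass otherwise.

**Prop 5.** *The set $M$ is a matching. Its maidens are the women $\sigma_i$ with $a=0$, together with the women $x_e$ whose diagonals have $a\in\{0,3\}$.*

*Proof.* In $K$, begin with the base edges and augment along each route with $a\ge1$. This uses exactly the diagonals with $a\ge1$. The edges taken from a gadget are disjoint. They cover the ends of the diagonal exactly when $a\ge1$, and they cover $x_e$ and $y_e$ exactly when $a\in\{1,2\}$. □

### 5.4 Bob's coloring

Bob starts from three rules.

- A vertex of $K$ is blue if it has $b=0$, and red otherwise.
- The vertices $x_e$ and $y_e$ are red if $e$ has $b=1$, and blue otherwise.
- A crossing is blue if it lies on an outer edge of a gadget with $b=0$, or on the middle edge of a gadget with $b=2$. Otherwise it is red.

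Call a cell *closed* if both of its diagonals have $b\le2$. Bob finishes by repainting blue all eight vertices and all nine crossings of every closed cell. Both diagonals of a closed cell lie on chosen routes, so no vertex of $K$ with $b=3$ is repainted.

**Prop 6.** *Red women outnumber red men by exactly one.*

*Proof.* The blue vertices split into disjoint sets of three kinds: the vertex sets in $K$ of routes with $b=0$, pairs $\{x_e,y_e\}$, and the pairs of ends of diagonals with $b\in\{1,2\}$ in closed cells. Each such set has as many women as men. And $\Gamma$, like $K$, has one more woman than it has men. □

### 5.5 When the labels agree

Call a label *legal* if $a-b$ is congruent to 0 or 1 modulo 4. The default label $(0,3)$ is legal.

**Prop 7.** *If all labels are legal, then the witnesses in $G_k$ are exactly the spare edges of those women $\sigma_i$ whose label is $(0,3)$.*

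*Proof.* We first check that every edge of $M$ is monochrome.

The two ends of a base edge have the same label as the edge itself. If the edge is in $M$, then $a=0$, so $b\in\{0,3\}$. Both ends are blue in the first case and red in the second.

A turn in $M$ lies on a chosen route, so its ends start with the same color. Neither diagonal of its cell lies on a chosen route, so neither end is repainted.

Gadget edges in a closed cell are entirely blue. In any other cell, some diagonal $e'$ has $b=3$, and hence $a\in\{0,3\}$. Its gadget contributes to $M$ either nothing or a single bypass with red ends. Let $e$ be the other diagonal. There are four cases, according to the label $(a,b)$ of $e$.

- If $b=0$, then $a\in\{0,1\}$. The gadget of $e$ contributes at most its outer edges, which are entirely blue. All blue crossings lie on them. A bypass taken for $e'$ is near, so by **G2** it is entirely red.
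- If $b=1$, then $a\in\{1,2\}$. All four vertices of the gadget of $e$ are red, and so is every crossing in the cell.
- If $b=2$, then $a\in\{2,3\}$. The middle edge of $e$ is entirely blue, and all blue crossings lie on it. The bypass taken for $e$ has red ends, so by **G1** it is entirely red. A bypass taken for $e'$ is far, so by **G2** it too is entirely red.
- If $b=3$, then $a\in\{0,3\}$. Only bypasses with red ends are taken, and every crossing is red.

By Prop 4, it remains to list the red maidens. If $x_e$ is a maiden, then $a\in\{0,3\}$; so $b\ne1$, and she is blue. If $\sigma_i$ is a maiden, then $a=0$. She is blue when $b=0$ and red when $b=3$. □

## 6 Counting the rectangles

The seven legal labels other than $(0,3)$ form a staircase:

$$z_0,\dots,z_6\;:=\;(0,0),\,(1,0),\,(1,1),\,(2,1),\,(2,2),\,(3,2),\,(3,3). \tag{8}$$

Each step changes the input of only one player. The label $(0,3)$ combines Alice's half of the first stair with Bob's half of the last. A small partition into rectangles barely notices a single step on a typical route, and it therefore barely notices $(0,3)$ either.

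To draw a *random stair*, choose $W\in\{1,\dots,6\}$ and $B\in\{0,1\}$ uniformly and independently, and take $z_{W-B}$. We regard a list of $k$ labels as a point of $\{0,1,2,3\}^k\times\{0,1,2,3\}^k$.

**Prop 9.** *Partition this set into at most $L$ rectangles. Mark some of them, in such a way that no marked rectangle contains a list consisting entirely of stairs. Choose $j\in\{1,\dots,k\}$ uniformly, let the $j$-th label be $(0,3)$, and let the others be independent random stairs. The resulting list lies in a marked rectangle with probability at most $(144\log_2L)/k$.*

*Proof.* See Appendix C. □

## 7 The lower bounds

**Theorem 10.** *Every monotone formula that tests whether a set of edges of $G_k$ contains a matching of size $s$ has at least $2^{k/288}=2^{\Omega(\sqrt s)}$ leaves. Every monotone circuit for this test has depth at least $k/288$.*

*Proof.* Take a formula with $L$ leaves, and its tagged rectangles from Prop 1.

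Given a permutation $\pi$ of $\{0,\dots,k\}$, choose the routes from $\sigma_{\pi(j)}$ to $\tau_j$, for $j=1,\dots,k$. Whatever their labels, Props 4 through 6 give Alice a good set that depends only on the $a$'s, and Bob a bad set that depends only on the $b$'s. The formula therefore partitions the lists of labels into at most $L$ tagged rectangles.

Mark those rectangles whose tag is not the spare edge of $\sigma_{\pi(0)}$. When every label in the list is a stair, Prop 7 says that this edge is the only witness. So Prop 9 applies.

Now choose $\pi$ uniformly, and independently choose $j$ and the labels as in Prop 9. By Prop 7 there are exactly two witnesses, the spare edges of $\sigma_{\pi(0)}$ and $\sigma_{\pi(j)}$. The tag is one of them.

The $j$-th route carries the default label, so it leaves no trace in either player's input. Exchanging $\pi(0)$ with $\pi(j)$ thus preserves both inputs, and hence the tag. It also preserves probabilities. But it turns a marked outcome into an unmarked one, and conversely. The probability of a marked outcome is therefore exactly $1/2$, and Prop 9 gives

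$$\frac12\le\frac{144\log_2L}{k}.$$

Finally, a circuit of depth $D$ unfolds into a formula with at most $2^D$ leaves. □

**Theorem 11.** *Consider an affine reduction for $(G_k,s)$ whose bipartite target has $N$ vertices and becomes planar when $d$ vertices are deleted. Then*

$$(d+\log N)\log N=\Omega(\sqrt s).$$

*In particular, a planar target has $N=2^{\Omega(s^{1/4})}$, and a target of polynomial size has $d=\Omega(\sqrt s/\log s)$.*

*Proof.* By Prop 1 and Theorem 10, the game for $(G_k,s)$ needs at least $k/288$ bits. By Props 2 and 3, it needs only $O((d+\log N)\log N)+O(\log k)$. □

## A Related work and open problems

Perfect and imperfect matchings in the plane were already known to differ for counting. Kasteleyn [11] counts the perfect ones in polynomial time, while Jerrum [9] showed that counting all matchings is #P-complete. That rules out reductions that preserve counts, under a complexity assumption. It does not address reductions that preserve only the optimal cost, since both optimization problems can be solved in polynomial time.

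Gurjar, Korwar, Messner, Straub, and Thierauf [8] rule out one form of reduction unconditionally: the replacement of crossings by gadgets. Theorem 11 starts from a graph that is already planar, and it places no locality requirement on the reduction.

Fiorini and Pashkovich [6] prove exponential lower bounds for expressing matching polytopes by uncapacitated flows. Our targets have capacities, and are restricted by planarity instead. General bounds on the size of linear programs cannot give Theorem 11, because **ImpA** has a linear program of size $O(m)$.

Göös and Pitassi [7] give a general method for obtaining monotone depth bounds from planted witnesses. Cavalar, Göös, Riazanov, Sofronova, and Sokolov [3] prove that perfect matching needs monotone circuits of size $2^{n^{\Omega(1)}}$. Neither paper concerns planar matching, and we know of no earlier bound on monotone depth, beyond polylogarithmic, for matchings in planar bipartite graphs.

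Three questions remain.

1. The smallest planar target for $G_k$ has between $2^{\Omega(s^{1/4})}$ and $2^{O(\sqrt s)}$ vertices. The gap comes from the squared logarithm in Prop 2. Which exponent is right?
2. Do imperfect matchings in planar bipartite graphs have monotone circuits of polynomial size? We bound only formula size and circuit depth.
3. How does the depth depend on the imbalance $n-r$? When $s=r$, Alice can name her unmatched men and then use Prop 2, for a total of $O((n-r+\log n)\log n)$ bits. Our graphs have $n-r=\Theta(n)$, but an imbalance near $\sqrt n$ might already force depth near $\sqrt n$.

## B Upper bounds from separators

A standard divide-and-conquer argument shows that Theorem 10 is tight.

**Prop 12.** *Let $G$ be a planar bipartite graph of bounded degree. For every feasible $s$, goodness has a monotone formula of depth $O(\sqrt n)$. Moreover, $(G,s)$ has an affine reduction whose target is planar and has $2^{O(\sqrt n)}$ vertices.*

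*Proof.* Let $F(U,i)$ be the least cost of a matching of size $i$ within the vertex set $U$. By Lipton and Tarjan [12], deleting some set $S$ of $O(\sqrt{|U|})$ vertices splits $U$ into sets $U_1$ and $U_2$, each of size at most $2|U|/3$, with no edge between them. Hence

$$F(U,i)=\min\bigl(c(J)+F(U_1\setminus V(J),i_1)+F(U_2\setminus V(J),i_2)\bigr).$$

Here $J$ ranges over the matchings within $U$ whose edges all touch $S$, and $|J|+i_1+i_2=i$. We omit infeasible terms. Since degrees are bounded, there are $2^{O(\sqrt{|U|})}$ terms. Unwinding the recurrence gives a formula in binary $\min$ and $+$ of depth $O(\sqrt n)$, whose leaves are edge costs and zeros. Reading $\min$ as OR, $+$ as AND, and zero as true gives the monotone formula.

Reading $\min$ and $+$ as parallel and series composition gives a planar acyclic network whose shortest path has the required cost. Subdivide arcs as needed to avoid parallel ones. Split each internal node into a man, who receives its incoming arcs, and a woman, who emits its outgoing arcs, and join them at cost zero. The incoming arcs are consecutive around each node, so planarity is preserved. Make the source a woman and the sink a man. The perfect matchings then correspond to the source-to-sink paths, with the same costs. □

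## C Deferred proofs

### Proof of Prop 2

Alice picks a perfect matching $M$ in her set and names its edges at the $d$ special vertices. If Bob lacks one of these edges, he names it and the game ends. Otherwise both players delete the ends of these edges. What remains is planar, and Bob has no perfect matching in it. He names a connected component in which he has none. At a cost of $O((d+1)\log N)$ bits, we may thus assume that $H$ is a connected plane graph.

Both players fix the same perfect matching $M_0$ of $H$. Regard a matching as sending one unit along each of its edges, from woman to man. Then $M-M_0$ is an integral circulation. So there are integer *heights* on the faces such that the flow of $M-M_0$ along any directed edge is the height on its left minus the height on its right. Alice knows the heights. If one face is given height zero, then all heights have magnitude $O(N)$.

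By Hall's theorem, some set $A$ of women has fewer than $|A|$ neighbors in Bob's set. Let $R$ consist of $A$ and those neighbors. Every perfect matching has positive net flow out of $R$.

Orient away from $R$ every edge of $H$ that has exactly one end in $R$, and direct its dual edge from the left face to the right face. These dual edges decompose into directed cycles. Bob selects a cycle across which $M_0$ has positive net outflow. The heights telescope around the cycle, so $M$ has the same outflow across it.

For any subpath of this cycle, the outflow of $M$ is that of $M_0$, plus the height of the first face, minus the height of the last. Bob can therefore learn it by naming two faces and hearing their heights, which takes $O(\log N)$ bits. He repeatedly halves his path, keeping a half across which $M$ has positive outflow.

After $O(\log N)$ rounds, he has a single edge of $M$ from a woman in $A$ to a man outside $R$. That edge is not in his set, and he announces it. □

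### Proof of Prop 3

Replace $c$ by $\lambda c$ in the identity that defines the reduction, divide by $\lambda$, and let the integer $\lambda$ tend to infinity. This shows that the identity still holds when the constant terms of $c'$ and $\kappa$ are dropped. So we may assume that both maps are linear.

For an edge $e$ of $G$, let $\mathbf 1_e$ be the cost vector that is 1 on $e$ and 0 elsewhere. For a perfect matching $M$ of $H$, put

$$\ell_e(M):=(\mathbf 1_e)'(M)+\kappa(\mathbf 1_e).$$

The least value of $\ell_e$ is $\mathbf{ImpA}(G,s,\mathbf 1_e)$, which is nonnegative.

By duality for the assignment problem, there are prices on $H$ under which the costs $(\mathbf 1_e)'$ become nonnegative net costs, with each perfect matching $M$ having total net cost $\ell_e(M)-\min\ell_e$. Add $\min\ell_e$ to the net cost of every edge at one fixed woman. We obtain weights $w_e\ge0$ on the edges of $H$ such that $w_e(M)=\ell_e(M)$ for every perfect matching $M$.

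Given $Z\subseteq E$, charge 1 for each edge outside $Z$ and 0 for each edge inside. By linearity, the least cost of a matching of size $s$ in $G$ is

$$\min_M\sum_{e\notin Z}w_e(M).$$

Let $H(Z)$ consist of those edges $f$ of $H$ with $w_e(f)=0$ for all $e\notin Z$. Then $Z$ is good exactly when $H(Z)$ contains a perfect matching.

Holding $Z_A$ and $Z_B$, the players play the game in $H$ on $H(Z_A)$ and $H(Z_B)$, and find a witness $f$. Bob then names an edge $e\notin Z_B$ with $w_e(f)>0$. Since $f$ lies in $H(Z_A)$, this edge $e$ lies in $Z_A$. □

### Proof of Prop 9

We follow the method of [1]. For probability distributions $P$ and $Q$ on the rectangles $\rho$, put

$$\langle P,Q\rangle:=\sum_\rho\sqrt{P(\rho)Q(\rho)},\qquad D(P,Q):=\bigl\|\sqrt P-\sqrt Q\bigr\|_2 .$$

Thus $D$ is a metric, and $D(P,Q)^2=2-2\langle P,Q\rangle$.

**Isolating one label.** Draw $k$ independent random stairs, using variables $W=(W_1,\dots,W_k)$ and $B=(B_1,\dots,B_k)$. Let $\Pi$ be the rectangle that contains the list. The bits $B_j$ are independent given $W$, so mutual information satisfies

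$$\sum_{j=1}^k I(\Pi;B_j\mid W)\le I(\Pi;B\mid W)\le\log_2L. \tag{13}$$

Fix $j$, and fix a value $w$ for $W_{-j}$, the list of all $W_l$ with $l\ne j$. For each of the sixteen labels $(a,b)$, let $P_{ab}$ be the distribution of the rectangle when the $j$-th label is set to $(a,b)$ and the others are drawn given $w$.

Consecutive stairs in (8) differ for only one player. Given $w$, each bit $B_l$ therefore affects only one player's vector, and the two vectors are independent. For every rectangle $\rho$, it follows that

$$P_{ab}(\rho)=f_\rho(a)\,g_\rho(b) \tag{14}$$

for some nonnegative functions $f_\rho$ and $g_\rho$.

**Climbing the stairs.** Let a fair bit select one of two distributions $P$ and $Q$. The information that a sample carries about that bit is

$$1-\sum_\rho\frac{P(\rho)+Q(\rho)}2\,h\!\left(\frac{P(\rho)}{P(\rho)+Q(\rho)}\right),$$

where $h$ is the binary entropy. The standard inequality $h(\theta)\le2\sqrt{\theta(1-\theta)}$ shows that this is at least $1-\langle P,Q\rangle=D(P,Q)^2/2$.

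Write $I_{j,w}:=I(\Pi;B_j\mid W_j,\,W_{-j}=w)$. Averaging over the six values of $W_j$ gives

$$I_{j,w}\ge\frac1{12}\sum_{i=1}^6D(P_{z_{i-1}},P_{z_i})^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$D(P_{00},P_{33})^2\le72\,I_{j,w}. \tag{15}$$

**Combining the two ends.** From (14) and the inequality of arithmetic and geometric means,

$$\langle P_{03},P_{33}\rangle+\langle P_{00},P_{30}\rangle
=\sum_\rho\sqrt{f_\rho(0)f_\rho(3)}\,\bigl(g_\rho(3)+g_\rho(0)\bigr)
\ge2\langle P_{00},P_{33}\rangle .$$

Since $\langle P_{00},P_{30}\rangle\le1$, this and (15) yield

$$D(P_{03},P_{33})^2\le2D(P_{00},P_{33})^2\le144\,I_{j,w}.$$

Every marked rectangle $\rho$ has $P_{33}(\rho)=0$, and so contributes $P_{03}(\rho)$ to the left-hand side. The marked rectangles thus have total probability at most $144\,I_{j,w}$ under $P_{03}$. Averaging over $w$ and $j$, and applying (13), completes the proof. □

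## D Endnotes

¹Ramshaw and Tarjan ask for the optimal matching itself. We ask only for its cost, so a reduction here need not provide any way to recover the matching.
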